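# The minimal penalty for tuning penalized empirical likelihood with general estimating equations

Claude

*Autonomous unpublished manuscript*

**Summary.** Zheng and Wu (2020) tuned penalized empirical likelihood in linear regression by a generalized information criterion (GIC) whose penalty per parameter can be only slightly larger in order than $\log p$. They left open its consistency for general estimating equations. We consider $r$ equations in $p$ parameters, where $p$ may exceed both $r$ and the sample size $n$, and the irrelevant parameters need not be identified. We show that the threshold for the penalty is then $2\sqrt{r\log p}$, constant included. Above this level, GIC prefers the true model to all others, provided the noncentrality per omitted variable exceeds the penalty by a fixed factor. Below it, GIC can fail on a SCAD path that contains the true model. If the noncentrality may fall below the same level, no procedure is consistent, so GIC is minimax optimal with the exact constant. The estimating functions may be nonlinear, and are assumed sub-exponential and Lipschitz. Up to logarithmic factors, we require $\log p\ll r\ll\sqrt n$ and a true model of size $d\ll\sqrt r$, with a further identification condition on the true model unless $d=o(\log p)$. For $r^3=O(n)$, we also show how the penalty decreases as identification improves, and we give a selector that adapts to its strength.

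## 1. Introduction

Empirical likelihood (EL) builds a likelihood from estimating equations without specifying a distribution for the data (Qin and Lawless, 1994). For sparse parameters, Tang and Leng (2010) introduced penalized empirical likelihood (PEL), and Leng and Tang (2012) developed it for general estimating equations. Chang et al. (2018) showed that the number $p$ of parameters can far exceed the number $r$ of equations. The full model is then unidentified, and their identification condition concerns only the true submodel. All these results need a tuning parameter in a suitable range.

In practice the tuning parameter is chosen by a criterion that charges an amount $C_n$ for each nonzero coefficient. For least squares and parametric likelihoods with diverging $p$, a roughly logarithmic $C_n$ gives selection consistency (Wang et al., 2009; Fan and Tang, 2013). For estimating equations of fixed dimension, consistent criteria were given by Andrews and Lu (2001), Hong et al. (2003) and Chen et al. (2022). Zheng and Wu (2020) treated PEL in linear regression with diverging $p$, under the conditions $C_n/\log p\to\infty$ and $C_n=o(\sqrt n)$. They suggested using their criterion unchanged for general estimating equations of growing dimension, and posed its consistency as an open problem.

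We show that the answer depends on the irrelevant parameters. The EL deviance at a solution of the population equations behaves like a $\chi^2_r$ variable. In regression, all parameter values that fit well are close together, and the noise of order $\sqrt r$ cancels when models are compared. With general estimating equations, each irrelevant parameter may offer a distant approximate solution, and with it a nearly independent $\chi^2_r$ variable. The smallest of $p$ such variables lies below $r$ by about

$$\Lambda_n=2\sqrt{r\log p}.$$

Under the tail, smoothness, identification and growth conditions (A1)–(A4) below, we prove that $\Lambda_n$ is the exact threshold in two senses. It is the minimal penalty for GIC, in the terminology of Birgé and Massart (2007). It is also the minimal separation between the true model and its rivals at which any procedure can be consistent. The threshold involves no unknown quantity. The upper bound is global in the parameter, and it assumes nothing about the sample behaviour of EL on underfitted models.

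The closest results come from the literature on many weak moments, with a parameter of fixed dimension. Chao and Swanson (2005) found the scale $\sqrt r$ for consistent estimation, and Mikusheva and Sun (2022) showed that it is necessary for consistent testing. Bekker (1994) and Newey and Windmeijer (2009) obtained the variance inflation that reappears in Section 2.4. Guggenberger and Smith (2005) studied generalized EL under weak identification with fixed $r$. Dovonon et al. (2019) showed that identification strength affects criteria for selecting moments. To our knowledge, neither the minimal penalty nor the exact separation threshold for selecting parameters has been obtained before. Our results do not cover true models whose size is proportional to $r$, and we do not address computation.

Section 2 states the results and outlines the main proof. Section 3 gives the examples that establish sharpness. The proofs are in the Appendix.

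## 2. GIC for general estimating equations

### 2.1. Penalized empirical likelihood estimator

Let $W_1,\dots,W_n$ be independent copies of $W$. Let $g(W,\theta)\in\mathbb R^r$, $\theta\in\Theta\subseteq\mathbb R^p$, satisfy $\mathrm E\,g(W,\theta_0)=0$ for some $\theta_0\in\Theta$. All these objects may depend on $n$. The negative log EL ratio is

$$\ell(\theta)=\sup_\lambda\sum_{i=1}^n\log\{1+\lambda^Tg(W_i,\theta)\}\in[0,\infty],$$

where $\lambda$ ranges over the vectors for which the logarithms are defined. A PEL estimator $\hat\theta_\tau$ minimizes

$$\ell(\theta)+n\sum_{k=1}^pp_\tau(|\theta_k|).\tag{1}$$

The SCAD penalty of Fan and Li (2001) has $p_\tau(0)=0$ and $p_\tau'(t)=\min\{\tau,(a\tau-t)_+/(a-1)\}$, with $a=3.7$.

### 2.2. GIC tuning parameter selector

Write $\alpha(\theta)$ for the support of $\theta$, and put $df_\theta=|\alpha(\theta)|$, $\alpha_0=\alpha(\theta_0)$ and $d=|\alpha_0|$. The numbers of spurious and omitted variables are

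$$j(\theta)=|\alpha(\theta)\setminus\alpha_0|,\qquad m(\theta)=|\alpha_0\setminus\alpha(\theta)|.$$

Let $\Theta_\alpha=\{\theta\in\Theta:\alpha(\theta)\subseteq\alpha\}$ and $\Theta(s)=\{\theta\in\Theta:df_\theta\le s\}$. The criterion of Zheng and Wu (2020) is

$$\mathrm{GIC}(\theta)=2\ell(\theta)+C_n\,df_\theta .$$

The selector $\hat\tau$ minimizes $\mathrm{GIC}(\hat\theta_\tau)$, and $\alpha_{\hat\tau}$ denotes the selected model.

A selector can succeed only if the path contains the true model. We use this requirement in the following form.

**(P)** With probability tending to 1, some $\tau$ satisfies $\alpha(\hat\theta_\tau)=\alpha_0$ and $\ell(\hat\theta_\tau)\le\ell(\theta_0)$.

This holds if the path contains an unpenalized fit of the true model with support $\alpha_0$, which is the role of Lemma 1 in Zheng and Wu (2020). It is not needed when GIC is minimized over all of $\Theta$.

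Define

$$\Omega(\theta)=\mathrm E\{g(W,\theta)g(W,\theta)^T\},\quad f(\theta)=\Omega(\theta)^{-1/2}g(W,\theta),\quad b(\theta)=\mathrm Ef(\theta),\quad D(\theta)=n\|b(\theta)\|^2 .$$

Thus $D(\theta)$ is the noncentrality of the equations at $\theta$. The *separation* of the true model is

$$\Delta=\inf\{D(\theta)/m(\theta):\ \theta\in\Theta,\ m(\theta)\ge1,\ j(\theta)\le2m(\theta)\},$$

with $\inf\emptyset=\infty$. A lower bound on $\Delta$ says that relevant variables cannot be replaced by at most twice as many irrelevant ones. It allows overfitted models to contain whole manifolds of exact solutions.

### 2.3. Theoretical properties

For a random vector $V$, let $\|V\|_{\psi_k}=\sup_{\|u\|=1}\inf\{t>0:\mathrm E\exp(|u^TV|^k/t^k)\le2\}$. Put $L=\log(np)$. Let $K\ge2$ be a constant and $\rho\le K$ a metric on $\Theta$. Balls in $\Theta_\alpha$ refer to $\rho$ and have centres in $\Theta_\alpha$.

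**(A1)** Each $\Omega(\theta)$ is nonsingular, and $f$ has $\rho$-continuous paths. Moreover, $\|f(\theta)\|_{\psi_1}\le K$ and $\|f(\theta)-f(\theta')\|_{\psi_1}\le K\rho(\theta,\theta')$.

**(A2)** For every $\alpha$ and $0<\varepsilon\le t$, each ball of radius $t$ in $\Theta_\alpha$ is covered by at most $(Kt/\varepsilon)^{K|\alpha|}$ balls of radius $\varepsilon$.

**(A3)** Either $d=o(\log p)$, or the following holds. For all $\alpha\supseteq\alpha_0$, $T>0$ and $\varepsilon\in(0,1]$, the set $\{\theta\in\Theta_\alpha:D(\theta)\le T\}$ is covered by at most $(K/\varepsilon)^{K(|\alpha|-d+1)}$ balls of radius $\varepsilon+K\sqrt{T/r}$.

**(A4)** $p\to\infty$, $r^2L^2=o(n\log p)$ and $(d+1)L=o(\Lambda_n)$.

Assumptions (A1) and (A2) concern tails and smoothness. For example, take $g=Z\{Y-h(X^T\theta)\}$ with $h$ Lipschitz. They hold with the Euclidean metric if $Z$, $X$ and the error are sub-Gaussian, $\Theta$ has bounded diameter, and the eigenvalues of $\Omega(\theta)$ are bounded away from zero.

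The second alternative in (A3) says that the relevant parameters are identified once the others are fixed. For the Euclidean metric it follows, by covering the irrelevant coordinates, from

$$\|(\theta-\theta')_{\alpha_0}\|\le C\|(\theta-\theta')_{\alpha_0^c}\|+C\sqrt{\{D(\theta)+D(\theta')\}/r}.$$

Under strong identification this inequality holds with $n$ in place of $r$. Assumption (A4) allows $p$ to grow exponentially in a power of $n$.

For instrumental variable (IV) regression, neither a bounded parameter space nor homoscedasticity is needed.

**Proposition 1.** *Let $g=Z(Y-X^T\theta)$, where $(Y,X)$ has a nonsingular second moment matrix and $\|Z\|_{\psi_2}\le K_0$. Suppose that every linear combination $e$ of $(Y,X)$ with $\mathrm Ee^2=1$ satisfies $\|e\|_{\psi_2}\le K_0$ and $\mathrm E(e^2ZZ^T)\succeq I/K_0$. Let $e_\theta$ be $Y-X^T\theta$ scaled so that $\mathrm Ee_\theta^2=1$, and let $\rho^2(\theta,\theta')=\mathrm E(e_\theta-e_{\theta'})^2$. Then the following hold, with $K$ depending only on $K_0$.*

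*(a) Assumptions (A1) and (A2) are satisfied.*

*(b) Assumption (A3) is satisfied if $n\|\mathrm E(Ze)\|^2\ge r/K_0$ for every such $e$ formed from the relevant regressors alone.*

*(c) If $sL=o(n)$, then with probability tending to 1 the Euclidean distance between residual vectors scaled to unit length is within a factor 8 of $\rho$ on $\Theta(s)$.*

Our main results are the next two theorems.

**Theorem 1.** *Suppose that (A1)–(A4) hold, and fix $\eta\in(0,1)$. If*

$$C_n\ge(1+\eta)\Lambda_n,\qquad(d+1)C_n\le r,\qquad\Delta\ge(1+\eta)C_n,$$

*then*

$$P\{\mathrm{GIC}(\theta)>\mathrm{GIC}(\theta_0)\text{ for all }\theta\in\Theta\text{ with }\alpha(\theta)\ne\alpha_0\}\to1.\tag{2}$$

*Consequently $P(\alpha_{\hat\tau}=\alpha_0)\to1$ for every path satisfying (P).*

The condition $(d+1)C_n\le r$ follows from (A4) when $C_n=O(\Lambda_n)$.

**Theorem 2.** *Let $p$ and $r$ satisfy (A4) with $d=1$, and fix $\eta\in(0,1)$. The models below are Gaussian IV regressions with $d=1$ that satisfy (A1)–(A3).*

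*(a) There is a sequence of models, with $\Delta$ of order $n$, in which the path of global SCAD minimizers of (1) satisfies (P), yet $P(\alpha_{\hat\tau}=\alpha_0)\to0$ whenever $0\le C_n\le(1-\eta)\Lambda_n$.*

*(b) For every selection procedure $\hat\alpha$, there is a sequence of models with $\Delta\ge(1-\eta)\Lambda_n$ along which $P(\hat\alpha=\alpha_0)\to0$.*

Part (a) includes the case $p=r$. Part (b) shows that the large penalty loses nothing over this class of models.

We now outline the proof of Theorem 1. Let $f_i(\theta)$ be the value of $f(\theta)$ at $W_i$, let $\bar f(\theta)$ be the sample mean, and put

$$Q(\theta)=n\|\bar f(\theta)\|^2,\quad\xi(\theta)=\sqrt n\{\bar f(\theta)-b(\theta)\},\quad S(\theta)=\|\xi(\theta)\|^2,\quad R_n=Lr^{3/2}/\sqrt n .$$

Large models are excluded by their penalty, so we work on $\Theta(s)$ with

$$\max(d,1)\le s\le r,\qquad r^2=o(n),\qquad sL\sqrt{r/n}\to0.\tag{3}$$

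The first lemma replaces EL by $Q$ without requiring $\theta$ to be near $\theta_0$.

**Lemma 1.** *Under (A1), (A2) and (3), with probability tending to 1,*

$$|\min\{2\ell(\theta),3r\}-\min\{Q(\theta),3r\}|\le CR_n\quad\text{for all }\theta\in\Theta(s).$$

The second separates signal from noise.

**Lemma 2.** *Let $x_\theta=\{d+j(\theta)+1\}L$. Under (A1), (A2) and (3), with probability tending to 1, all $\theta\in\Theta(s)$ satisfy*

$$|Q(\theta)-S(\theta)-D(\theta)|\le C\sqrt{D(\theta)x_\theta}+1,\tag{4}$$

$$|S(\theta)-S(\theta_0)|\le C\{x_\theta+\rho(\theta,\theta_0)\sqrt{rx_\theta}\}.\tag{5}$$

The third gives the exact constant.

**Lemma 3.** *Assume (A1)–(A4), let $s=\lceil3r/\Lambda_n\rceil$, and fix $\delta\in(0,1)$. With probability tending to 1, all $\theta\in\Theta(s)$ satisfy*

$$S(\theta)\ge r-\Lambda_n\sqrt{j(\theta)}-\delta\big[\{j(\theta)+1\}\Lambda_n+D(\theta)\big].$$

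Thus $j$ spurious variables lower the noise by at most $\Lambda_n\sqrt j$, apart from small terms. The penalty offsets this gain, and the separation prevents omissions.

The logarithm in $\ell$ enters this argument only through Lemma 1. Its proof applies to any concave function that is smooth on $[-1/2,1/2]$ and equals $v-v^2/2+O(|v|^3)$ there. Hence Theorem 1, and Theorem 3 below, also hold for exponential tilting and for continuously updated generalized method of moments.

### 2.4. Dependence on identification strength

Choose $\kappa_n$ with $\kappa_n/L\to\infty$, and let $s=\lceil3r/\kappa_n\rceil$. We say that the model has *strength* $\mu\ge0$ if

$$D(\theta)\ge\mu^2\rho^2(\theta,\theta_0)\quad\text{for all }\theta\in\Theta(s).\tag{6}$$

Every model has strength zero. Linear regression, which is the case $Z=X$ of Proposition 1, has $\mu^2$ of order $n$.

Since $\mu$ is unknown, we also consider a selector based on pairwise comparisons, in the spirit of Lepskii (1991). Let $\hat\rho$ be a statistic such that $\rho/K\le\hat\rho\le K\rho$ on $\Theta(s)$ with probability tending to 1. One may use $\rho$ itself when it is Euclidean, or the distance in Proposition 1(c). Call $\theta\in\Theta(s)$ *unbeaten* if, for every $\theta'\in\Theta(s)$,

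$$2\ell(\theta)\le2\ell(\theta')+\kappa+\hat\rho(\theta,\theta')\sqrt{r\kappa},\qquad\kappa=\kappa_n(1+df_\theta+df_{\theta'}).\tag{7}$$

Let $\tilde\theta$ be an unbeaten point with the fewest nonzero coordinates.

**Theorem 3.** *Suppose that (A1), (A2) and (6) hold, that $r^3=O(n)$, and that $x_n=(d+1)\kappa_n=o(r)$.*

*(a) If $C_n\ge x_n(1+r/\mu^2)$, $(d+1)C_n\le r$ and $\Delta\ge8C_n$, then the conclusions of Theorem 1 hold.*

*(b) There is a constant $M$, depending only on $K$, such that $P\{\alpha(\tilde\theta)=\alpha_0\}\to1$ whenever*

$$\Delta\ge M\min\{\sqrt{rx_n},\ x_n(1+r/\mu^2)\}.$$

Suppose that $d$ is bounded, $p$ grows polynomially in $n$, and $\mu^2$ is at least of order $r$. Then the choice $C_n=\log(\log p)\log n$ of Zheng and Wu (2020) meets the lower bound in (a) for a suitable $\kappa_n$. For smaller $\mu$, the inflation by $r/\mu^2$ is necessary.

**Theorem 4.** *Suppose that $r^3=O(n)$, $\log n=O(\log p)$ and $\sqrt{r\log p}\le\mu^2=o(r)$. For a constant $c>0$, both parts of Theorem 2 hold in models of strength $c\mu$, with $(1-\eta)\Lambda_n$ replaced by $c\,r\log p/\mu^2$.*

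In this range, and for bounded $d$, both parts of Theorem 3 are therefore optimal up to the factor $\kappa_n/L$, which may diverge arbitrarily slowly.

## 3. Examples

The examples are IV regressions. In each, $Z\sim N(0,I_r)$, and $\epsilon,V_1,\dots,V_p$ are standard normal, all independent. Write $\iota_k$ for the $k$th coordinate vector, $\sigma_\theta^2=\mathrm E(Y-X^T\theta)^2$ and $z_\theta=\mathrm E(Ze_\theta)$. Then $\|z_\theta\|\le1$, and joint normality gives

$$\Omega(\theta)=\sigma_\theta^2(I+2z_\theta z_\theta^T),\qquad D(\theta)=\frac{n\|z_\theta\|^2}{1+2\|z_\theta\|^2}.\tag{8}$$

Proposition 1 applies with an absolute constant $K_0$, and (A3) holds because $d=1$.

We draw independent vectors $\pi_1,\dots,\pi_p\in\mathbb R^r$ with first coordinate zero and the other coordinates independent $N\{0,\mu^2/(nr)\}$, where $\mu^2\le r$. This is only a device for finding suitable fixed vectors. For any $s=o(r/\log p)$, with probability tending to 1,

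$$n\Big\|\sum_kv_k\pi_k\Big\|^2=\{1+o(1)\}\mu^2\|v\|^2\tag{9}$$

uniformly over $v$ with at most $s+3$ nonzero entries. This follows from fact (F4) in the Appendix and a union bound.

### 3.1. Example 1

Let $\Theta=[-B,B]^p$ for a constant $B\ge2$, and

$$Y=X_1+\epsilon,\qquad X_1=Z_1,\qquad X_k=Z^T\pi_k+V_k\quad(k\ge2).$$

Here $\theta_0=\iota_1$. The relevant regressor is its own instrument, while the irrelevant ones are poorly instrumented. The first coordinate of $z_\theta$ is $(1-\theta_1)/\sigma_\theta$, so $\Delta$ is of order $n$. This example gives the lower bounds on the penalty.

### 3.2. Example 2

Choose an index $k_0$ and reset $\pi_{k_0}$ to zero. Let $\Theta=\mathbb R^p$ and

$$Y=Z_1+\epsilon,\qquad X_k=Y+Z^T\pi_k+V_k .$$

Here $\theta_0=\iota_{k_0}$. Every regressor is strongly correlated with $Z_1$, but only one leaves a residual uncorrelated with $Z$. This example gives Theorem 2(b).

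### 3.3. Example 3

Let $\Theta=\mathbb R^p$, $t=\sqrt{r\log p}/\mu^2\le1$, and

$$Y=tZ^T\pi_{k_0}+\epsilon,\qquad X_k=Z^T\pi_k+V_k .$$

Here $\theta_0=t\iota_{k_0}$. Finding $k_0$ amounts to matching correlated Gaussian vectors, as in Dai et al. (2019). This example gives the lower bound on the separation in Theorem 4.

## 4. Appendix

The positive constants $C$ and $c$ may change between lines. They depend only on $K$ or $K_0$, and on $B$ in Example 1. We write w.h.p. for "with probability tending to 1", and $\|V\|_q=(\mathrm E\|V\|^q)^{1/q}$ for $q\ge2$. We use the following standard facts (Boucheron et al., 2013; Vershynin, 2018).

**(F1)** For any random variables, $\|\max_{k\le N}|\zeta_k|\|_q\le e\max_k\|\zeta_k\|_{q+\log N}$ and $P(|\zeta|>e\|\zeta\|_q)\le e^{-q}$.

**(F2)** Let $\zeta_i$ be independent copies of $\zeta$, with $\mathrm E|\zeta|^q\le q!\,vh^{q-2}/2$ for all integers $q\ge2$. Then $|\sum_{i\le n}(\zeta_i-\mathrm E\zeta)|\le\sqrt{2nvx}+hx$ with probability at least $1-2e^{-x}$.

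**(F3)** Let $U_i\in\mathbb R^r$ be independent with $\|U_i\|_{\psi_1}\le1$. Then $\|U_i\|_4\le C\sqrt r$ and $\|U_i\|_q\le C(r+q)$. If they are centred and $T$ is $n^{-1/2}$ times a sum of at most $n$ of them, then $\|u^TT\|_q\le C\|u\|\phi(q)$ and $\|T\|_q\le C\phi(r+q)$, where $\phi(q)=\sqrt q+q/\sqrt n$.

**(F4)** For $k\le N$, the singular values of an $N\times k$ standard Gaussian matrix lie within $\sqrt k+u$ of $\sqrt N$ with probability at least $1-2e^{-u^2/2}$.

Assumption (A4) implies

$$d+L+R_n=o(\Lambda_n),\qquad(d+1)\Lambda_n=o(r),\qquad r^2L=o(n),\tag{10}$$

and it implies (3) for $s=\lceil3r/\Lambda_n\rceil$. We begin with two auxiliary lemmas.

**Lemma 4.** *Assume (A2). Let $F$ be a $\rho$-continuous random function on $\Theta_\alpha$, scalar or vector valued, with $\|F(\theta)-F(\theta')\|_q\le\rho(\theta,\theta')\omega(q)$ for all $q\ge2$. Suppose that $\omega$ is nondecreasing and $\omega(uq)\le u^3\omega(q)$ for $u\ge1$. Then on a given ball of radius $t$, with probability at least $1-e^{-q}$, $F$ differs from its value at the centre by at most $Ct\,\omega(q+|\alpha|)$.*

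*Proof.* We use the usual chaining argument. For $l\ge1$, take a $2^{-l}t$-net of the ball with at most $e^{C|\alpha|l}$ points, and let level zero be the centre. Links between successive levels have length at most $3\cdot2^{-l}t$. By (F1), the largest increment over these links has $q$-norm at most

$$C2^{-l}t\,\omega(q+C|\alpha|l)\le C2^{-l}l^3t\,\omega(q+|\alpha|).$$

Sum over $l$ and apply (F1) again. ∎

**Lemma 5.** *Assume (A1) and $r^2\le n$. For all $\theta,\theta'$, $q\ge2$ and $x>0$,*

$$\|S(\theta)-S(\theta')\|_q\le C\rho(\theta,\theta')(\sqrt{rq}+q+q^3/n),\tag{11}$$

$$P\{S(\theta)\le r-2\sqrt{rx}\}\le Ce^{-x}.\tag{12}$$

Inequality (12) has the same exponent as the chi-square bound of Laurent and Massart (2000).

*Proof.* Write $\rho=\rho(\theta,\theta')$. Let $U_i$ and $V_i$ be the centred versions of $f_i(\theta)-f_i(\theta')$ and $f_i(\theta)+f_i(\theta')$. Their $\psi_1$-norms are at most $C\rho$ and $C$, and

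$$S(\theta)-S(\theta')=n^{-1}\sum_{i,k}U_i^TV_k .$$

The off-diagonal sum is four times the average of $(\sum_{i\in I}U_i)^T(\sum_{k\notin I}V_k)$ over all $I\subseteq\{1,\dots,n\}$. For fixed $I$ the two factors are independent. Conditioning on the second and using (F3) bounds the $q$-norm of the off-diagonal contribution by

$$C\rho\,\phi(q)\phi(r+q)\le C\rho(\sqrt{rq}+q+q^2/n).$$

The diagonal contribution has mean $\|b(\theta')\|^2-\|b(\theta)\|^2=O(\rho)$. For independent centred variables, Theorem 4.1 of Pinelis (1994) gives

$$\Big\|\sum\zeta_i\Big\|_q\le C\Big\{\Big(q\sum\mathrm E\zeta_i^2\Big)^{1/2}+q\big\|\max_i|\zeta_i|\big\|_q\Big\}.$$

By (F1) and (F3), the centred diagonal contribution therefore has $q$-norm at most

$$C\rho\,n^{-1}\{r\sqrt{qn}+q(r+q+\log n)^2\}\le C\rho(q+q^3/n).$$

This proves (11).

For (12), let $h$ be the projection of $f(\theta)$ onto an $(r-1)$-dimensional subspace orthogonal to $b(\theta)$. It has mean zero and identity covariance. If $h'$ is an independent copy, the characteristic function $\varphi$ of $h$ satisfies

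$$|\varphi(u)|^2=\mathrm E\cos\{u^T(h-h')\}\le1-\|u\|^2+C\|u\|^4 .$$

Let $\gamma\sim N(0,I_{r-1})$ and $0<t\le1$. The event $\|\gamma\|^2\le5r$ has probability at least $1-e^{-r}$. Since $r^2\le n$, on this event $|\varphi(\sqrt{t/n}\,\gamma)|^n\le Ce^{-t\|\gamma\|^2/2}$. Projection decreases length, so the Gaussian Fourier identity yields

$$\mathrm Ee^{-tS(\theta)/2}\le\mathrm E|\varphi(\sqrt{t/n}\,\gamma)|^n\le C(1+t)^{-(r-1)/2}+e^{-r}\le Ce^{-rt/2+rt^2/4}.$$

Apply Markov's inequality with $t=2\sqrt{x/r}$. If this value exceeds 1, the event in (12) is empty. ∎

### Proof of Proposition 1

Give the span of $(Y,X)$ the $L_2$ norm. On its unit sphere, $\Omega_e=\mathrm E(e^2ZZ^T)$ has eigenvalues in $[1/K_0,C]$, and Hölder's inequality gives $\|\Omega_e-\Omega_{e'}\|\le C\|e-e'\|_2$ in operator norm. The inverse square root is Lipschitz on such matrices. Since $f(\theta)=\Omega_{e_\theta}^{-1/2}Ze_\theta$ and products of sub-Gaussian variables are sub-exponential, (A1) follows. The map $\theta\mapsto e_\theta$ embeds $\Theta_\alpha$ isometrically in a Euclidean space of dimension $|\alpha|+1$, which gives (A2).

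For (b), consider the quadratic form $n\|\mathrm E(Ze)\|^2$ on this space. It is at least $(r/K_0)\|e\|_2^2$ on a subspace of dimension $d$, so at most $|\alpha|-d+1$ of its eigenvalues are below $r/K_0$. If $D(\theta)\le T$, the form is at most $CT$ at $e_\theta$. Hence $e_\theta$ is within $C\sqrt{T/r}$ of the unit ball in the span of the corresponding eigenvectors. Cover that ball at radius $\varepsilon/2$, enlarge the radii by $C\sqrt{T/r}$, and move the centres into $\Theta_\alpha$, which at most doubles the radii.

For (c), apply the sub-Gaussian covariance bound (Vershynin, 2018, Section 4.7) and a union bound. W.h.p., the empirical and population $L_2$ norms are within a factor 2 on every span of $Y$ and at most $2s$ regressors. Now apply, in each norm, the inequality

$$\big\|u/\|u\|-v/\|v\|\big\|\le2\|u-v\|/\|u\|.\tag{13}$$

This completes the proof. ∎

### Proof of Lemma 1

For $|\alpha|\le s$, let $\mathcal N_\alpha$ be an $n^{-5}$-net of $\Theta_\alpha$ with at most $n^{C|\alpha|}$ points. The union $\mathcal N$ of these nets has at most $e^{CsL}$ points. Apply (F3) and Lemma 4 to each $f_i$, with $\omega(q)=C(r+q)$ and $q=CsL$. W.h.p., every $\theta\in\Theta_\alpha$ and its nearest $\theta'\in\mathcal N_\alpha$ satisfy

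$$\max_i\|f_i(\theta)-f_i(\theta')\|\le n^{-4},\qquad\max_i\|f_i(\theta)\|\le C(r+sL)=o(\sqrt n).\tag{14}$$

Let $\psi(v)=v-\log(1+v)$ on $[-1/2,1/2]$, and extend it by its tangent lines. Then $\psi$ is convex and 1-Lipschitz, and

$$0\le\psi(v)\le\min(|v|,Cv^2),\qquad|\psi(v)-v^2/2|\le C|v|^3 .$$

Moreover, $\log(1+v)\le v-\psi(v)$ for $v>-1$, with equality when $|v|\le1/2$.

Put $\bar\lambda=4\sqrt{r/n}$. For $\|\lambda\|\le\bar\lambda$ and integers $q\ge2$,

$$\mathrm E\psi(\lambda^Tf)^q\le C\,\mathrm E|\lambda^Tf|^{q+2}\le q!\,C\bar\lambda^4(C\bar\lambda)^{q-2},\qquad|\mathrm E\psi(\lambda^Tf)-\|\lambda\|^2/2|\le C\bar\lambda^3 .$$

Apply (F2) with $x=CrL$ on the product of $\mathcal N$ and an $n^{-3}$-net of the ball $\|\lambda\|\le\bar\lambda$. Each of $\bar\lambda^2\sqrt{nx}$, $\bar\lambda x$ and $n\bar\lambda^3$ is $O(R_n)$. By (14), leaving the nets adds an error $O(1/n)$. Thus w.h.p.

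$$F_\theta(\lambda):=2\sum_i\{\lambda^Tf_i-\psi(\lambda^Tf_i)\}=2n\lambda^T\bar f-n\|\lambda\|^2+O(R_n)\tag{15}$$

uniformly over $\theta\in\Theta(s)$ and $\|\lambda\|\le\bar\lambda$. Note that $R_n=o(r)$ by (3), and that $\ell$ is unchanged when $g$ is replaced by $f$.

*Upper bound.* Suppose that $Q(\theta)\le3r$. On the sphere $\|\lambda\|=\bar\lambda$, (15) gives $F_\theta(\lambda)\le(8\sqrt3-16)r+o(r)<0$. Since $F_\theta$ is concave and vanishes at zero, its global maximum lies in the ball. Therefore $2\ell(\theta)\le\sup F_\theta\le Q(\theta)+CR_n$.

*Lower bound.* The vector $\bar f-f_i/n$ is independent of $f_i$. By (A1) and a union bound, w.h.p.

$$|(\bar f-f_i/n)^Tf_i|\le CsL\|\bar f-f_i/n\|$$

for all $i$ and all points of $\mathcal N$. With (14), this gives $|\bar f^Tf_i|\le CsL\|\bar f\|+o(1)$ uniformly on $\Theta(s)$. Take $\lambda=\min(1,\bar\lambda/\|\bar f\|)\bar f$. Then $\max_i|\lambda^Tf_i|\le CsL\bar\lambda+o(1)\to0$, so

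$$2\ell(\theta)\ge F_\theta(\lambda)\ge n\|\lambda\|^2-CR_n=\min\{Q(\theta),16r\}-CR_n .$$

The two bounds prove the lemma. ∎

### Proof of Lemma 2

We have $Q-S-D=2\sqrt n\,b^T\xi$. By (F1), (F3) and a union bound, w.h.p. $|b^T\xi|\le C\|b\|\sqrt{(|\alpha|+1)L}$ on every $\mathcal N_\alpha$ with $|\alpha|\le s$. By (14) and the Lipschitz property of $b$, this gives (4) on taking $\alpha=\alpha(\theta)$.

For (5), let $\alpha\supseteq\alpha_0$ with $j=|\alpha|-d\le s$. Apply Lemma 4 and (11), with $q=3(j+1)L$, to the balls in $\Theta_\alpha$ centred at $\theta_0$ with radii $K2^{-l}$, $0\le l\le\log_2n$. The failure probabilities sum to $o(1)$. Given $\theta$, take $\alpha=\alpha_0\cup\alpha(\theta)$ and the smallest of these balls containing $\theta$. Its radius is at most $2\rho(\theta,\theta_0)+2K/n$. Since $q+|\alpha|\le Cx_\theta=o(\sqrt n)$, the cubic term in (11) is at most $Cx_\theta$, and (5) follows. ∎

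### Proof of Lemma 3

Fix a small $\varepsilon\in(0,1)$. Consider a model $\alpha\supseteq\alpha_0$ with $j=|\alpha|-d\le s$, and an integer $1\le l\le1+r/(\delta\Lambda_n)$. Put

$$A=\{\theta\in\Theta_\alpha:D(\theta)\le l\Lambda_n\},\qquad t=K\sqrt{l\Lambda_n/r},\qquad y=C(j+l)\log p,$$

where $C$ is large and does not depend on $\varepsilon$. All $o(1)$ terms below are uniform in $\alpha$ and $l$. By (10), $y+|\alpha|=o(r)$, so the first term of (11) dominates at $q=y+|\alpha|$.

*Step 1: a coarse cover.* If $d=o(\log p)$, use (A2) to cover $A$ by balls of radius $\varepsilon$. Otherwise use (A3) to cover it by balls of radius $\varepsilon+t$. In both cases the number $N$ of balls satisfies $\log N=o\{(j+1)\log p\}$. Apply (12) at each centre with

$$x=j\log p+\log N+l+\sqrt{\log p}.$$

There are at most $p^j/j!$ models for each $j$, so the failure probabilities sum to $O(e^{-\sqrt{\log p}})$. Hence w.h.p. every coarse centre $\theta_1$ satisfies

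$$S(\theta_1)\ge r-\Lambda_n\sqrt j-o(1)(j+l)\Lambda_n.\tag{16}$$

*Step 2: oscillation.* We claim that w.h.p. every $\theta\in A$ and its coarse centre satisfy

$$|S(\theta)-S(\theta_1)|\le C\varepsilon\sqrt{ry}+Ct\sqrt{r(y+d)}.\tag{17}$$

If $d=o(\log p)$, this follows from Lemma 4 with $q=y$ and a union bound, because $|\alpha|\le y$.

Otherwise, use (A3) again to cover $A$ by at most $(Kp)^{K(j+1)}$ fine balls of radius $p^{-1}+t$. If $\theta_2$ is the fine centre for $\theta$, then $\rho(\theta_1,\theta_2)\le2(\varepsilon+t)$ for large $p$. For each $j$ and $l$ there are at most $e^{C(j+1)\log p}$ triples $(\alpha,\theta_1,\theta_2)$. Apply (11) with (F1) to the pairs of centres, and Lemma 4 to the fine balls, both with $q=y$. A union bound shows that w.h.p.

$$|S(\theta_1)-S(\theta_2)|\le C(\varepsilon+t)\sqrt{ry},\qquad|S(\theta)-S(\theta_2)|\le C(p^{-1}+t)\sqrt{r(y+d)}.$$

Since $d\le p$, these inequalities imply (17).

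*Step 3: conclusion.* We have $\sqrt{ry}\le C(j+l)\Lambda_n$. By (10),

$$t\sqrt{r(y+d)}=K\sqrt{l\Lambda_n(y+d)}=o(1)(j+l)\Lambda_n .$$

For small enough $\varepsilon$, (16) and (17) therefore give $S(\theta)\ge r-\Lambda_n\sqrt j-\delta(j+l)\Lambda_n$ on $A$.

Given $\theta\in\Theta(s)$, take $\alpha=\alpha_0\cup\alpha(\theta)$ and $l=\lfloor D(\theta)/\Lambda_n\rfloor+1$. If $l$ is in the range considered, the lemma follows. If not, then $\delta D(\theta)>r$ and the asserted lower bound is negative. ∎

### Proof of Theorem 1

The variable $Q(\theta_0)=S(\theta_0)$ has mean $r$ and variance at most $2r+Cr^2/n$. By Lemma 1,

$$2\ell(\theta_0)=r+O_p(\sqrt r+R_n).\tag{18}$$

Thus $\mathrm{GIC}(\theta_0)\le2r+o_p(r)$. Let $s=\lceil3r/\Lambda_n\rceil$. If $df_\theta>s$, then $\mathrm{GIC}(\theta)\ge3r$. If $\theta\in\Theta(s)$ and $Q(\theta)>3r$, then $\mathrm{GIC}(\theta)\ge3r-o(r)$ by Lemma 1. It remains to consider $\theta\in\Theta(s)$ with $Q(\theta)\le3r$.

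Write $j$, $m$ and $D$ for their values at $\theta$, and set $\delta=\eta/12$. By (4), $Q\ge S+(1-\delta)D-Cx_\theta/\delta$. By (A4), $x_\theta=o\{(j+1)\Lambda_n\}$. Combining Lemma 1, Lemma 3 and (18), we obtain w.h.p., for all such $\theta$,

$$\mathrm{GIC}(\theta)-\mathrm{GIC}(\theta_0)\ge(1-2\delta)D-\Lambda_n\sqrt j-2\delta(j+1)\Lambda_n+C_n(j-m).\tag{19}$$

Suppose first that $j>2m$. Then $j-m\ge(j+1)/2\ge\sqrt j$, so the right side of (19) is at least $(\eta/2-2\delta)(j+1)\Lambda_n>0$.

Suppose next that $j\le2m$ and $\alpha(\theta)\ne\alpha_0$. Then $m\ge1$ and $D\ge(1+\eta)mC_n$. Using $\sqrt j\le j$, we see that the right side of (19) is at least

$$(\eta-4\delta)mC_n+\eta j\Lambda_n-2\delta(j+1)\Lambda_n\ge(\eta-6\delta)\Lambda_n>0.$$

This proves (2). Under (P), w.h.p. $\mathrm{GIC}(\hat\theta_{\hat\tau})\le\mathrm{GIC}(\theta_0)$, which forces $\alpha_{\hat\tau}=\alpha_0$. ∎

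### Proof of Theorem 2

For part (a), we must exclude SCAD minimizers with many tiny coordinates, since GIC charges each of them in full. Given $H>0$, define $\tau$ by $(a+1)n\tau^2=H$, and write $J(t)=2np_\tau(|t|)$. Then $J\le H$, with equality for $|t|\ge a\tau$. By concavity, $J(t)\ge H|t|/(a\tau)\ge n\tau|t|$ for $|t|\le a\tau$.

**Lemma 6.** *In Example 1, assume (A4) and $\max_kn\|\pi_k\|^2\le2r$. Let $H\le2\Lambda_n$ and $L+R_n=o(H)$. Then w.h.p. every global minimizer $\hat\theta$ of (1) has $J(\hat\theta_1)=H$, and $J(\hat\theta_k)\ge\{1-o(1)\}H$ uniformly over its other nonzero coordinates.*

*Proof.* Minimizers exist because $\ell$ is lower semicontinuous and $\Theta$ is compact. The value $s=\lceil3r/H\rceil$ satisfies (3), and $r\sqrt L=o(n\tau)$ by (10). By Gaussian tail bounds, (F3) and (F4), w.h.p.

$$\max_{i,k}|X_{ik}|\le C\sqrt L,\quad\max_i\|Z_i\|\le C\sqrt r,\quad\Big\|\sum_iZ_iZ_i^T\Big\|\le2n,\quad\max_{k\ge2}\Big\|\sum_iZ_iX_{ik}\Big\|\le C\sqrt{nr}.\tag{20}$$

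Each event $\{|u^TZ|\ge\|u\|/10\}$ has probability above $0.92$. So does each event $\{|Y-X^T\theta|\ge1/10\}$, because $\sigma_\theta\ge1$. For $u\in\mathbb R^r$ and $\theta\in\Theta(s)$, these events form a class of Vapnik–Chervonenkis dimension $O(r+sL)=o(n)$. By the uniform law of large numbers for such classes, w.h.p. each occurs for at least $0.9n$ observations.

Comparison with $\theta_0$ gives $2\ell(\hat\theta)+\sum_kJ(\hat\theta_k)\le2r$. Hence at most $s$ coordinates exceed $a\tau$ in absolute value, and the others have $\ell_1$-norm at most $2r/(n\tau)$. Deleting the latter changes each residual by $o(1)$. For every $u$, therefore,

$$|u^Tg(W_i,\hat\theta)|\ge\|u\|/200\quad\text{for at least }0.8n\text{ indices }i.\tag{21}$$

The vectors $g(W_i,\hat\theta)$ thus span $\mathbb R^r$. As $\ell(\hat\theta)<\infty$, the maximizing $\lambda$ exists and is unique, and $\ell$ is differentiable at $\hat\theta$ by the implicit function theorem. Put $v_i=\lambda^Tg(W_i,\hat\theta)$ and $w_i=1/(1+v_i)$. Then $\sum w_i=n$, so

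$$\sum_i(w_i-1-\log w_i)=\ell(\hat\theta)\le r .$$

Each summand is at least $c\min(v_i^2,1)$, so (21) gives $\|\lambda\|\le C\sqrt{r/n}$. Each summand is also at least $(\sqrt{w_i}-1)^2$.

Fix $k\ge2$ and put $A_i=\lambda^TZ_iX_{ik}$. Using $|w-1|\le2|\sqrt w-1|+(\sqrt w-1)^2$ and (20), we get

$$|\partial_k\ell(\hat\theta)|=\Big|\sum w_iA_i\Big|\le\Big|\sum A_i\Big|+2\Big(r\sum A_i^2\Big)^{1/2}+r\max|A_i|\le Cr\sqrt L=o(n\tau).$$

If $0<|\hat\theta_k|<a\tau$, stationarity forces $p_\tau'(|\hat\theta_k|)=o(\tau)$. Hence $|\hat\theta_k|\ge\{a-o(1)\}\tau$, which proves the claim for $k\ge2$.

It follows that $\hat\theta\in\Theta(s)$. Lemma 1 and (4) now give $D(\hat\theta)\le C(r+sL)$. Also $\sigma^2_{\hat\theta}\le Cs$, and (8) gives $D(\hat\theta)\ge n(1-\hat\theta_1)^2/(3\sigma^2_{\hat\theta})$. Thus $(1-\hat\theta_1)^2\le Cs(r+sL)/n\to0$. Since $\tau\to0$, we have $J(\hat\theta_1)=H$. ∎

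*Proof of part (a).* We first treat Example 1 with general $\mu^2\le r$. Let $\hat\Sigma=n^{-1}\sum Z_iZ_i^T$. There are independent standard normal vectors $\zeta,\zeta_2,\dots,\zeta_p$, independent of the $Z_i$ and $\pi_k$, such that

$$n^{-1/2}\sum_iZ_i\epsilon_i=\hat\Sigma^{1/2}\zeta,\qquad n^{-1/2}\sum_iZ_iX_{ik}=\hat\Sigma^{1/2}\zeta_k+\sqrt n\,\hat\Sigma\pi_k .$$

Put $\chi_k=\zeta_k+\sqrt n\,\pi_k$. W.h.p. $\|\hat\Sigma-I\|\le C\sqrt{r/n}$, and $\zeta$, $\zeta_k$ and $\sqrt n\,\pi_k$ all have length $O(\sqrt r)$. By (8), $\Omega(\theta_0)=I$ and $\Omega(\theta_0+t\iota_k)\succeq(1+t^2)I$. Therefore

$$Q(\theta_0)-Q(\theta_0+t\iota_k)\ge\frac{2t\,\zeta^T\chi_k+t^2(\|\zeta\|^2-\|\chi_k\|^2)}{1+t^2}-CR_n.\tag{22}$$

Now take $\mu=0$, and choose $B$ with $B^2/(1+B^2)>1-\eta/4$. Since $\sqrt r\ll\Lambda_n\ll r$, moderate deviations for the chi-square distribution give, for fixed $u>0$,

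$$\log P(\|\chi_k\|^2\le r-u\Lambda_n)=-\{u^2+o(1)\}\log p .$$

Hence $\min_k\|\chi_k\|^2\le r-\{1-o_p(1)\}\Lambda_n$. The minimizing vector is independent of $\zeta$, so its inner product with $\zeta$ is $O_p(\sqrt r)$. Put $G=(1-\eta/4)\Lambda_n$ and take $t=B$ in (22). W.h.p.,

$$Q(\theta^*)\le Q(\theta_0)-G\quad\text{for some }\theta^*\in\Theta(2).\tag{23}$$

Let $H=(1-\eta/2)\Lambda_n$, and let $\hat\theta$ be the corresponding SCAD minimizer. Compare it with $\theta^*$ and use Lemmas 1 and 6:

$$2\ell(\hat\theta)+H+\{1-o(1)\}Hj(\hat\theta)\le Q(\theta_0)-G+2H+CR_n .$$

Since $\limsup C_n/H<1$, it follows that

$$\mathrm{GIC}(\hat\theta)\le Q(\theta_0)+C_n-(G-H)+CR_n.\tag{24}$$

On $\Theta_{\alpha_0}$, (8) and (13) give $D(\theta)\ge cn\rho^2(\theta,\theta_0)$. Lemma 2 then gives $Q(\theta)\ge Q(\theta_0)-CL$ there. By Lemma 1, every $\theta$ with support $\alpha_0$ satisfies

$$\mathrm{GIC}(\theta)\ge Q(\theta_0)+C_n-C(L+R_n).\tag{25}$$

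As $L+R_n=o(G-H)$, (24) and (25) show that $P(\alpha_{\hat\tau}=\alpha_0)\to0$.

To verify (P), take instead $H=2\Lambda_n$ and compare the SCAD minimizer with $\theta_0$. Lemma 6 gives $m(\hat\theta)=0$ and $2\ell(\hat\theta)+1.5\Lambda_nj(\hat\theta)\le2\ell(\theta_0)$. Statement (2), applied with the penalty $1.5\Lambda_n$, forces $j(\hat\theta)=0$ w.h.p. Thus (P) holds.

*Proof of part (b).* Use Example 2 with $\mu^2=(1-\eta/2)\Lambda_n$. Let $\theta$ have at most two nonzero coordinates, with $\theta_{k_0}=0$. Put $u=1-\sum\theta_k$ and $v=\sum\theta_k\pi_k$. On the event (9),

$$\|z_\theta\|^2=\frac{u^2+\|v\|^2}{2u^2+\|v\|^2+\|\theta\|^2}\ge\{1-o(1)\}\frac{\mu^2}{n}.$$

By (8), $\Delta\ge(1-\eta)\Lambda_n$ for large $n$.

Let $P_k$ be the law of the data when $k_0=k$, averaged over the $\pi$'s. Let $P_*$ be the corresponding law when no $\pi_k$ is reset. Let $\mathbf Z$ be the matrix with rows $Z_i^T$. Given $\mathbf Z$, the vector $\mathbf Z\pi_k$ before resetting is normal, with a covariance matrix $\Gamma$ that does not depend on $k$. By (F4), its nonzero eigenvalues $\gamma_1,\dots,\gamma_{r-1}$ are w.h.p. all $\{1+o(1)\}\mu^2/r$.

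Given the instruments and responses, the columns $(X_{ik}-Y_i)_{i\le n}$ are independent $N(0,I+\Gamma)$ under $P_*$. Under $P_k$, column $k$ is instead $N(0,I)$. Thus, under $P_k$,

$$\log\frac{dP_k}{dP_*}=\frac12\sum_l\Big\{\log(1+\gamma_l)-\frac{\gamma_l}{1+\gamma_l}N_l^2\Big\},$$

with $N_l$ independent standard normal given $\mathbf Z$. The conditional mean is at most

$$\frac14\sum_l\gamma_l^2=\{(1-\eta/2)^2+o(1)\}\log p,$$

and the conditional variance is $O(\log p)$. Hence $dP_k/dP_*\le p^{1-\eta/2}$ w.h.p. under $P_k$, uniformly in $k$. It follows that

$$\frac1p\sum_kP_k(\hat\alpha=\{k\})\le p^{-\eta/2}\sum_kP_*(\hat\alpha=\{k\})+o(1)\to0.\tag{26}$$

Since (9) has probability tending to 1, there are fixed choices of $k_0$ and the $\pi$'s for which (9) holds and the probability of correct selection tends to zero. ∎

### Proof of Theorem 3

Here $R_n=O(L)$, and $s=\lceil3r/\kappa_n\rceil$ satisfies (3). Relation (18) still holds. By Lemmas 1 and 2, w.h.p. every $\theta\in\Theta(s)$ satisfies either $2\ell(\theta)\ge3r-o(r)$ or

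$$2\ell(\theta)-2\ell(\theta_0)\ge D(\theta)/2-C\{x_\theta+R_n+\rho(\theta,\theta_0)\sqrt{rx_\theta}\}.\tag{27}$$

For (a), as in Theorem 1, only points of $\Theta(s)$ satisfying (27) matter. By (6), $C\rho\sqrt{rx_\theta}\le D/4+C^2rx_\theta/\mu^2$. Also $x_\theta+R_n=o\{(j+1)x_n\}$. Hence

$$\mathrm{GIC}(\theta)-\mathrm{GIC}(\theta_0)\ge D/4+C_n(j-m)-o(1)(j+1)C_n .$$

If $j>2m$, this is positive because $j-m\ge(j+1)/2$. If $j\le2m$ and $m\ge1$, it is positive because $D/4\ge2mC_n$.

For (b), note that $x_{\theta'}+R_n=o\{\kappa_n(1+d+df_{\theta'})\}$ uniformly in $\theta'$. By (18) and (27), $\theta_0$ is therefore unbeaten w.h.p. So $\tilde\theta$ exists and $df_{\tilde\theta}\le d$. Taking $\theta'=\theta_0$ in (7) gives

$$2\ell(\tilde\theta)-2\ell(\theta_0)\le2x_n+K\rho(\tilde\theta,\theta_0)\sqrt{2rx_n}=o(r).$$

Thus (27) applies to $\tilde\theta$, and $D(\tilde\theta)\le C\{x_n+\rho(\tilde\theta,\theta_0)\sqrt{rx_n}\}$. Using first $\rho\le K$ and then (6), we obtain

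$$D(\tilde\theta)\le C\min\{\sqrt{rx_n},\ x_n(1+r/\mu^2)\}.$$

If $\alpha(\tilde\theta)\ne\alpha_0$, then $m\ge1$ and $j\le m$, so $D(\tilde\theta)\ge\Delta$. This is impossible when $M>C$. ∎

### Proof of Theorem 4

The assumptions imply (A4) with $d=1$, and $L+R_n=O(\log p)$. The value of $s$ in (6) is $o(r/\log p)$. In Examples 1 and 3, relations (8), (9) and (13) give, on $\Theta(s)$,

$$\rho(\theta,\theta_0)\le C\|\theta-\theta_0\|/\sigma_\theta,\qquad D(\theta)\ge\mu^2\|\theta-\theta_0\|^2/(6\sigma_\theta^2).$$

Both models therefore have strength $c\mu$.

For the penalty, use Example 1 with $B=2$. The vectors $\chi_k$ are independent and centred normal, with covariance between $I$ and $(1+\mu^2/r)I$. Since $\mu^2\ge\sqrt{r\log p}$, w.h.p.

$$\max_k\zeta^T\chi_k\ge\sqrt{r\log p},\qquad\max_k\|\chi_k\|^2-\|\zeta\|^2\le C\mu^2 .$$

In (22), take $t=c_0\sqrt{r\log p}/\mu^2$ with $c_0$ small. This gives (23) with $G=c_1r\log p/\mu^2$ for some $c_1\in(0,1)$, and $L+R_n=o(G)$. By averaging, we can fix the $\pi$'s so that (9) holds and (23) holds w.h.p. The argument for (24) and (25), with $H=G/2$, shows that GIC fails whenever $C_n\le G/3$. Property (P) is verified as before.

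For the separation, use Example 3. If $\theta_{k_0}=0$ and $df_\theta\le2$, then (8) and (9) give

$$D(\theta)\ge\frac{\mu^2(t^2+\|\theta\|^2)}{12(1+\|\theta\|^2)}\ge\frac{\mu^2t^2}{12}=\frac{r\log p}{12\mu^2}.$$

Define $P_k$ and $\Gamma$ as before. Let $P_*$ make the responses independent of the regressors given $\mathbf Z$, with the same conditional marginals. These marginals do not depend on $k$.

Under $P_k$, express the response vector and the $k$th regressor column in an eigenbasis of $\Gamma$. Their coordinates form independent normal pairs. Of these, $r-1$ have correlations $\varrho_l\in[0,t\gamma_l]$, and the rest are uncorrelated. Each correlated pair contributes to $\log(dP_k/dP_*)$ a term with mean $-\tfrac12\log(1-\varrho_l^2)$ and variance $\varrho_l^2$. W.h.p. $\max_l\varrho_l=o(1)$ and $\sum_l\varrho_l^2\le\{1+o(1)\}\log p$. Hence $dP_k/dP_*\le p^{3/4}$ w.h.p. under $P_k$. The argument in (26) completes the proof. ∎
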